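# WHEN DOES THE STUDENT t–STATISTIC DETERMINE THE POPULATION?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T_n$ be the Student $t$–statistic of $n$ independent copies of a real random variable $X$ that is not a.s. zero, and let $A$ be a set of sample sizes. We prove that the laws of $T_n$, $n\in A$, determine every such $X$ in law, up to a positive factor, if and only if $A$ is infinite. For infinite $A$, the laws of $|T_n|$ determine it up to a nonzero factor. No moment, symmetry or smoothness assumptions are made. We also prove that the second and fourth moments of the self–normalized sums, known for all $n$, determine the law of $X$ up to a nonzero factor. If these two moments converge to finite limits, not both equal to 1, then $X$ is attracted without centering to a strictly stable law, whose index is an explicit function of the two limits.

AMS 2020 *subject classifications.* Primary: 62E10, 60E10, 60F05.

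*Key words and phrases:* Student $t$–statistic, self–normalized sums, characterization of distributions, fourth moment theorem, stable laws.

**1. Introduction.** For i.i.d. real random variables $X,X_1,X_2,\dots$, put
$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,\qquad U_n=U_n(X)=S_n/V_n. \tag{1.1}$$
For $n\ge2$, Student's statistic is an odd, strictly increasing function of $U_n$:
$$T_n=T_n(X)=U_n\Big(\frac{n-1}{n-U_n^2}\Big)^{1/2}\in[-\infty,\infty]. \tag{1.2}$$
Neither statistic changes when $X$ is multiplied by a positive constant. Our purpose is to show that nothing else is lost, even if very few sample sizes are used. *If $T_n(X)$ and $T_n(Y)$ have the same law for infinitely many $n$, then $Y$ has the law of $cX$ for some $c>0$. The same is true of $|T_n|$, with $c\neq0$* (Theorems 4.2 and 4.7). The populations are arbitrary, and the sample sizes may be as sparse as one likes.

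No finite set of sample sizes works for all populations, and the analogue for Hotelling's statistic fails in the plane even if all sample sizes are used. On the other hand, if both populations have, off zero, finite absolute moments of some positive and some negative order, then it suffices to compare the tails of $|T_n|$ beyond thresholds of size $o(\sqrt n)$ (Theorem 4.4).

The proof reduces to a second result: *the two sequences $\mathbf EU_n^2$ and $\mathbf EU_n^4$, $n\ge1$, determine the law of $X$ up to a nonzero factor* (Theorem 2.3). This was suggested by a remark of Giné, Götze and Mason (1997). They proved that $T_n$ is asymptotically $N(0,1)$ only if $X$ is centered and in the domain of attraction of the normal law. After their Corollary 2.6 they note that their proof uses nothing about the limit except its second and fourth moments.

It turns out that the normal values of these moments are not special. *If $\mathbf EU_n^2\to m_2$ and $\mathbf EU_n^4\to m_4$, with finite $(m_2,m_4)\ne(1,1)$, then $T_n$ converges in law, and suitable multiples of $S_n$ converge to a strictly stable law of index*
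$$\alpha=\frac{m_4-2m_2+1}{m_2(3m_2-2)} \tag{1.3}$$
(Theorem 2.5). Chistyakov and Götze (2004), settling a conjecture of Logan et al. (1973), derived stable attraction from convergence in law of $T_n$ to a limit not concentrated on $\{-1,1\}$. Theorem 2.5 obtains it from two moments, and therefore also from convergence of $|T_n|$ to a limit other than the constant 1. For symmetric $X$, it is essentially a known Tauberian theorem for the ratio of a sum of squares to a squared sum (Fuchs, Joffe and Teugels, 2002; Mason and Zinn, 2005). Recent extensions of the Giné–Götze–Mason theorem, to independent arrays (Li et al., 2026) and to random vectors (Wang and Zhou, 2026), concern normal limits. The latter paper includes a two–moment criterion for that case.

Exact characterizations have an older history. A scale type can often be recovered from the joint law of several ratios of observations; see Kotlarski (1967) and Kagan, Linnik and Rao (1973, Chapter 13). Samples of size two do not identify even the normal law (Mauldon, 1956; Steck, 1958). The closest earlier work is Bondesson (1983), who asked when $T_n$ has exactly Student's distribution. This is the case of a centered normal $Y$, and to our knowledge his characterization requires side conditions on $X$, such as moments or symmetry. We know of no earlier result for two arbitrary populations.

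We start from the Laplace transform representation of moments in Giné, Götze and Mason (1997, formula (3.2)). After a change of variable, the second moment identifies the coefficient of a linear differential equation, and the fourth moment identifies its right side. A Sturm comparison gives uniqueness. The passage from a sparse set of sample sizes to all sample sizes is harder. We express a transform of $U_n$ as the $n$-th moment of a function on $(0,\infty)$. Sparse moments would suffice if this function had no accumulating sign changes, but irregular tails of $X$ may produce them at the point 1. We exclude this by analytic continuation and a parity count.

Section 2 treats the two moments, Section 3 the passage to all sample sizes, and Section 4 the $t$–statistic. Throughout, $0/0=0$, and *no population is a.s. zero*. We write $\mathcal L(\xi)$ for the law of $\xi$, and $=_d$ for equality in law.

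**2. The second and fourth moments of self–normalized sums.** Let $p=\Pr\{X=0\}$. For $\lambda>0$ and $k\ge1$, put $Z=\lambda^{1/2}X$ and
$$u(\lambda)=1-\mathbf Ee^{-Z^2},\qquad c_k(\lambda)=\mathbf EZ^ke^{-Z^2}.$$
These functions are real analytic. By uniqueness of Laplace transforms, $u$ determines the even part of $\mathcal L(X)$, and $c_1$ determines the odd part. Each $c_k$ is bounded, tends to zero at $0$ and $\infty$, and is integrable for $d\lambda/\lambda$. With a dot denoting $\lambda\,d/d\lambda$,
$$\dot u=c_2>0,\qquad \dot c_k=\tfrac k2c_k-c_{k+2}. \tag{2.1}$$
We may thus take $u\in(0,1-p)$ as the variable, and define
$$h(u)=c_2,\qquad q(u)=c_1^2/c_2 .$$
Both functions are set equal to zero for $u\ge1-p$. They do not change when $X$ is multiplied by a nonzero constant. Finally, let
$$e_j(u)=n(n-1)\cdots(n-j+1)(1-u)^{n-j}.$$

**2.1. Lemma.** *On $(0,1-p)$ we have $0<h\le u$, $0\le q\le1$, $h'\le1$ and $q'\ge-1$. For every $n$,*
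$$\mathbf EU_n=\pi^{-1/2}\int_0^{1-p}\frac{c_1}{c_2}\,e_1\,du, \tag{2.2}$$
$$\mathbf EU_n^2=1-p^n+\int_0^1q\,e_2\,du, \tag{2.3}$$
$$\mathbf E(U_n^2-1)^2=p^n+\int_0^1h\,\big(2e_2+4qe_3+q^2e_4\big)\,du. \tag{2.4}$$

**Proof.** The bounds on $h$ and $q$ follow from $xe^{-x}\le1-e^{-x}$ and the Cauchy–Schwarz inequality. By (2.1), $h'=1-c_4/c_2\le 1$ and
$$1+q'=\frac{c_2^3-2c_1c_2c_3+c_1^2c_4}{c_2^3}=c_2^{-3}\,\mathbf E\big(c_2Z-c_1Z^2\big)^2e^{-Z^2}\ge0 .$$

Since $|U_n|\le\sqrt n$, Fubini's theorem gives
$$\Gamma(k/2)\,\mathbf EU_n^k=\int_0^\infty\lambda^{k/2}\,\mathbf E\big[S_n^ke^{-\lambda V_n^2}\big]\frac{d\lambda}{\lambda}.$$
The integrand is $c_1e_1$ for $k=1$, and $c_2e_1+c_1^2e_2$ for $k=2$. As $d\lambda/\lambda=du/c_2$, we obtain (2.2) and (2.3). For $k=4$ the integrand is
$$c_4e_1+(4c_1c_3+3c_2^2)e_2+6c_1^2c_2e_3+c_1^4e_4 .$$
Add to it the dot derivative of $c_2e_1+2c_1^2e_2$, which has integral zero. By (2.1) and $\dot e_j=-c_2e_{j+1}$, the sum is
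$$c_2e_1+2c_1^2e_2+2c_2^2e_2+4c_1^2c_2e_3+c_1^4e_4 .$$
Changing variables and using (2.3), we get (2.4). □

The next lemma is the classical theorem on bounded moments.

**2.2. Lemma.** *If $g\in L^1[0,1]$, $0<\theta<1$ and $\int_0^1g(u)(1-u)^n\,du=O(\theta^n)$, then $g=0$ a.e. on $(0,1-\theta)$.*

**Proof.** The Laurent series of $\int_0^1g(1-s)(z-s)^{-1}ds$ converges for $|z|>\theta$. This Cauchy transform therefore has no jump across $(\theta,1)$, and Stieltjes inversion gives the result. □

**2.3. Theorem.** *Suppose that, for some $0<\theta<1$,*
$$\mathbf EU_n^k(X)-\mathbf EU_n^k(Y)=O(\theta^n)\quad\text{as }n\to\infty,\qquad k=2,4 .$$
*Then $Y=_dcX$ for some $c\ne0$.*

**Proof.** A tilde marks the quantities belonging to $Y$. We may assume $\theta>\max(p,\tilde p)$. Put $b=1-\theta$. By (2.3) and Lemma 2.2, $q=\tilde q$ on $(0,b)$. Let $\eta=h-\tilde h$ on $(0,b)$, and $\eta=0$ elsewhere. By (2.4),
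$$\int_0^1\eta\,(2e_2+4qe_3+q^2e_4)\,du=O(n^4\theta^n).$$
For $n\ge4$ we have $e_3(v)=\int_v^1e_4(u)\,du$ and $e_2(v)=\int_v^1(u-v)e_4(u)\,du$. Fubini's theorem and Lemma 2.2 now give
$$q(u)^2\eta(u)+\int_0^u\big[4q(v)+2(u-v)\big]\eta(v)\,dv=0,\qquad0<u<b. \tag{2.5}$$
Hence the analytic function $\eta$ satisfies, on $(0,b)$,
$$(q^2\eta)''+4(q\eta)'+2\eta=0 . \tag{2.6}$$

Suppose that $\eta\not\equiv0$. Then $q$ has no zero in $(0,b)$. Indeed, such a zero would be at least double, since $q\ge0$, and the first two terms in (2.6) would vanish there to a higher order than the third. The equation is thus regular, and all zeros of $\eta$ are simple.

Let $\psi>0$ solve $q\psi'=\psi$. By Lemma 2.1,
$$q^2\psi''-4q\psi'+2\psi=-(1+q')\psi\le0 .$$
Suppose $u_1<u_2$ are consecutive zeros of $\eta$, with, say, $\eta>0$ between them. Multiplying (2.6) by $\psi$ and integrating by parts, we find
$$0=\big[\psi q^2\eta'\big]_{u_1}^{u_2}-\int_{u_1}^{u_2}(1+q')\psi\eta\,du<0 .$$
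So $\eta$ has at most one zero, and has a strict sign near $0$. This contradicts (2.5).

Therefore $h=\tilde h$ on $(0,b)$. Since $d\log\lambda/du=1/h$, the inverse functions of $u$ and $\tilde u$ are proportional there. After rescaling $X$, we have $u=\tilde u$ for small $\lambda$, and then also $c_1^2=qh=\tilde c_1^{\,2}$. By analyticity, $u\equiv\tilde u$, and either $\tilde c_1\equiv c_1$ or $\tilde c_1\equiv-c_1$. Thus $Y=_dX$ or $Y=_d-X$. □

**2.4. Example.** No subexponential rate suffices in Theorem 2.3. Given $\varepsilon_n\downarrow0$, choose $X\ge1$ with $\Pr\{X=1\}=1/2$ and $\Pr\{X>e^n\}\ge\varepsilon_n+n^{-1/2}$ for large $n$. Let $Y=X-2I(X=1)$, which is not equal in law to a multiple of $X$. Under the obvious coupling, $|U_n(X)-U_n(Y)|\le2n/\max_{i\le n}X_i$, and
$$\mathbf E\big(\max_{i\le n}X_i\big)^{-1}\le e^{-n}+e^{-n\varepsilon_n-\sqrt n}.$$
Hence $\mathbf EU_n^k(X)-\mathbf EU_n^k(Y)=O(e^{-n\varepsilon_n})$ for every $k$.

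The one–sided bounds on $q'$ and $h'$ are also Tauberian conditions. They yield an asymptotic counterpart of Theorem 2.3, which is not needed in the later sections.

**2.5. Theorem.** *Suppose that $\mathbf EU_n^2\to m_2$ and $\mathbf EU_n^4\to m_4$, where the limits are finite and $(m_2,m_4)\ne(1,1)$. Then the number $\alpha$ in (1.3) belongs to $(0,2]$, and there are $b_n\to\infty$ such that $S_n/b_n$ converges in law to a nondegenerate strictly $\alpha$–stable variable. Moreover, $T_n$ converges in law, and the limit is determined up to reflection by $(m_2,m_4)$.*

**Proof.** Put $\kappa=m_2-1$ and $\beta=\alpha/2$. By (2.3), $\kappa\ge0$. The number $m_4-2m_2+1=\lim\mathbf E(U_n^2-1)^2$ vanishes only if $(m_2,m_4)=(1,1)$, so $\beta>0$.

Averaging over $n$ with Poisson weights of mean $t$ turns $e_j(u)$ into $t^je^{-tu}$. Hence, as $t\to\infty$,
$$t^2\int_0^\infty qe^{-tu}du\to\kappa,\qquad t^2\int_0^\infty h\,(2+4tq+t^2q^2)e^{-tu}du\to m_4-2m_2+1 . \tag{2.7}$$
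The function $q(u)+u$ is nondecreasing near $0$. Karamata's Tauberian theorem for monotone densities (Feller, 1971, Section XIII.5) therefore gives $q(u)/u\to\kappa$ as $u\to0$.

Let $\ell(u)=h(u)/u\in[0,1]$ and $k(v)=v(2+4\kappa v+\kappa^2v^2)e^{-v}$. For real $\xi$,
$$\int_0^\infty k(v)v^{i\xi}dv=\Gamma(2+i\xi)\big[2+4\kappa(2+i\xi)+\kappa^2(2+i\xi)(3+i\xi)\big].$$
The bracket has imaginary part $\xi(4\kappa+5\kappa^2)$, and is positive whenever this vanishes. So the transform has no zeros. Its value at $\xi=0$ is $2m_2(3m_2-2)$. Since $q(u)/u$ is bounded, (2.7) and dominated convergence give
$$\int_0^\infty k(v)\,\ell(v/t)\,dv\to\beta\int_0^\infty k(v)\,dv .$$
By Wiener's Tauberian theorem, such a relation for a bounded $\ell$ and a kernel with nonvanishing transform extends to all integrable kernels. The kernel $vI(v<1)$ gives $\int_0^uh\sim\beta u^2/2$. In particular $\beta\le1$. As $2u-h(u)$ is nondecreasing near $0$, the monotone density theorem yields $h(u)/u\to\beta$.

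Thus $\dot u/u\to\beta$, so that $u(\lambda)$ is regularly varying at $0$ with index $\beta$. Also $c_1^2/u^2=qh/u^2\to\kappa\beta$. By continuity, $c_1/u\to\gamma$, where $\gamma$ is one of the square roots of $\kappa\beta$. For large $n$, define $b_n$ by $nu(b_n^{-2})=1$, and put $W_n=X/b_n$. For every $\lambda>0$,
$$n\mathbf E\big(1-e^{-\lambda W_n^2}\big)\to\lambda^\beta,\qquad n\mathbf EW_ne^{-\lambda W_n^2}\to\gamma\lambda^{\beta-1/2}. \tag{2.8}$$

The probability measures $\mu_n(dx)=n(1-e^{-x^2})\Pr\{W_n\in dx\}$ are tight, because (2.8) gives $\limsup_n n\Pr\{|W_n|>L\}\le L^{-2\beta}/(1-e^{-1})$. Every limit point $\mu$ satisfies
$$\int\frac{1-e^{-\lambda x^2}}{1-e^{-x^2}}\,d\mu=\lambda^\beta,\qquad\int\frac{x(e^{-\lambda x^2}-e^{-x^2})}{1-e^{-x^2}}\,d\mu=\gamma(\lambda^{\beta-1/2}-1),$$
the integrands being extended continuously to $x=0$. After differentiation in $\lambda$, these identities determine the even and odd parts of $\mu$. Hence $\mu_n\to\mu$. For real $\xi$ and $\lambda\ge0$, it follows that
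$$n\mathbf E\big(e^{i\xi W_n-\lambda W_n^2}-1\big)\to i\xi\gamma+\int\frac{e^{i\xi x-\lambda x^2}-1-i\xi xe^{-x^2}}{1-e^{-x^2}}\,d\mu .$$
The limit is continuous in $(\xi,\lambda)$, so $(S_n/b_n,V_n/b_n)$ converges in law to a pair $(S,V)$.

Since $\mu\ne0$, the variable $S$ is nondegenerate. It is strictly $\alpha$–stable because $b_{jn}/b_n\to j^{1/\alpha}$ for every $j$. Finally, $\mathbf Ee^{-\lambda V^2}=e^{-\lambda^\beta}$ shows that $V>0$ a.s., so $U_n$ and $T_n$ converge in law to $S/V$. This law depends only on $(\beta,\gamma)$, and is reflected when $\gamma$ changes sign. □

**2.6. Corollary.** *If $|T_n|$ converges in law to a finite random variable that is not a.s. equal to 1, then the hypotheses and conclusions of Theorem 2.5 hold. In particular, $T_n$ converges in law.*

**Proof.** By (1.2), $|U_n|$ has the same limit. Theorem 2.5 of Giné, Götze and Mason (1997) states that tightness of $\{U_n\}$ implies $\sup_n\mathbf Ee^{\lambda U_n^2}<\infty$ for some $\lambda>0$. So the second and fourth moments converge to those of the limit, which are not both 1. □

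**3. From infinitely many sample sizes to all of them.** In this section we fix populations $X^{(1)},\dots,X^{(r)}$ and real numbers $a_1,\dots,a_r$ with sum zero. We put $a=\sum|a_j|$, $p=\max_j\Pr\{X^{(j)}=0\}$, and
$$\Delta_n=\sum_ja_j\,\mathcal L\big(U_n(X^{(j)})\big),\qquad\|\Delta_n\|=\int_{\mathbf R}\big|\Delta_n(-\infty,x]\big|\,dx .$$
We test $\Delta_n$ against the entire function
$$K(z)=\int_0^\infty(e^{2zt}-1)e^{-t^2}\frac{dt}t=\sum_{k\ge1}\frac{2^{k-1}\Gamma(k/2)}{k!}z^k, \tag{3.1}$$
by setting $F_n(w)=\int K(wx)\,\Delta_n(dx)$. Note that $|K(z)|\le K(|z|)$, and that $0<K'(x)\le2\sqrt\pi e^{x^2}$ for real $x$. Since $\Delta_n$ is carried by $[-\sqrt n,\sqrt n]$, integration by parts gives
$$|F_n(w)|\le2\sqrt\pi\,|w|\,e^{nw^2}\|\Delta_n\|,\qquad w\in\mathbf R. \tag{3.2}$$

Next, let
$$H_j(w,y)=\mathbf E\exp\big\{2we^yX^{(j)}-(e^yX^{(j)})^2\big\}.$$
Such transforms are familiar from self–normalized large deviations (Shao, 1997). The function $H_j$ is holomorphic on $\mathbf C\times\{|\operatorname{Im}y|<\pi/4\}$. For real arguments, $0<H_j\le e^{w^2}$ and, locally uniformly in $w$,
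$$H_j(w,-\infty)=1,\qquad H_j(w,+\infty)=\Pr\{X^{(j)}=0\}\le p<1. \tag{3.3}$$
In particular, $H_j(w,\cdot)$ is not constant for any real $w$.

The substitution $t=e^yV_n$ in (3.1) gives, for real $w$,
$$\mathbf EK\big(wU_n(X^{(j)})\big)=\int_{\mathbf R}\big[H_j(w,y)^n-H_j(0,y)^n\big]dy .$$
The same substitution, with $n=1$, shows that $\int|H_j(w,y)-H_j(0,y)|\,dy\le K(|w|)$. Define
$$D(w,s)=\sum_ja_j\int_{\mathbf R}\big[I\big(H_j(w,y)>s\big)-I\big(H_j(0,y)>s\big)\big]dy .$$
By (3.3), the integrands have compact support for all but finitely many $s>0$. Moreover, $D(w,\cdot)$ is continuous on $(p,1)\cup(1,\infty)$ and vanishes for $s>e^{w^2}$. Fubini's theorem yields
$$F_n(w)=n\int_0^\infty s^{n-1}D(w,s)\,ds,\qquad\int_0^\infty|D(w,s)|\,ds\le aK(|w|),\qquad w\in\mathbf R. \tag{3.4}$$

Call a real function $g$ *tame at $b>0$* if, for some integer $N\ge1$, the function $\tau\mapsto g(b-\tau^N)$, defined for small $\tau>0$, extends analytically across $\tau=0$. We use three elementary facts.

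(T1) Linear combinations of tame functions are tame. On some interval $(b-\varepsilon,b)$, a tame function either vanishes identically or has a strict constant sign.

(T2) If $g\in L^1[0,b]$ is tame at $b$ and does not vanish identically near $b$, then $\big|\int_0^bs^{n-1}g(s)\,ds\big|^{1/n}\to b$. Indeed, take $\varepsilon$ as in (T1). For each $0<\varepsilon'<\varepsilon$, the modulus of the integral is at least $c(b-\varepsilon')^{n-1}-C(b-\varepsilon)^{n-1}$ with $c>0$, and it is at most $Cb^{n-1}$.

(T3) Let $f$ be real analytic and nonconstant on $\mathbf R$, and let $J$ be a compact interval at whose endpoints $f\ne b$. For $s<b$ close to $b$, the solutions in $J$ of $f(y)=s$ are simple, and are given by finitely many functions tame at $b$. This holds because, near each solution of $f=b$, we can write $f=b\pm\chi^k$ with $\chi$ an analytic local coordinate.

**3.1. Lemma.** *If $w$ is real and $\liminf_n|F_n(w)|^{1/n}\le1$, then $D(w,s)=0$ for all $s>1$.*

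**Proof.** Otherwise, let $b=\sup\{s>1:D(w,s)\ne0\}\in(1,\infty)$. For $s>1$, $D(w,s)$ is a linear combination of the lengths of the bounded sets $\{y:H_j(w,y)>s\}$. For $s<b$ close to $b$, each length is an alternating sum of the solutions of $H_j(w,y)=s$. By (T3) and (T1), $D(w,\cdot)$ is tame at $b$. Then (T2) and (3.4) give $|F_n(w)|^{1/n}\to b>1$. □

This argument stops at $s=1$, where the solutions may escape to $-\infty$. The next three lemmas allow us to go further.

**3.2. Lemma.** *Let $\Delta$ be a finite signed measure with compact support, and let $\sigma\ge0$. If $F(w)=\int K(wx)\,\Delta(dx)$ is $O(e^{\tau^2w^2})$ on $\mathbf R$ for every $\tau>\sigma$, then $\Delta$ is carried by $[-\sigma,\sigma]$.*

**Proof.** For large real $\zeta$, termwise integration of (3.1) and the duplication formula for $\Gamma$ give
$$\frac{2\zeta}{\sqrt\pi}\int_0^\infty F(w)e^{-\zeta^2w^2}dw=\sum_{k\ge1}\frac1{k\zeta^k}\int x^k\,\Delta(dx).$$
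The derivative of the right side is $\Delta(\mathbf R)/\zeta-\int(\zeta-x)^{-1}\Delta(dx)$. The left side is holomorphic in the convex region $\{\operatorname{Re}\zeta>0,\ \operatorname{Re}\zeta^2>\sigma^2\}$. So the Cauchy transform of $\Delta$ has no jump across $(\sigma,\infty)$, and $\Delta$ vanishes there. The negative half line is treated by reflection. □

**3.3. Lemma.** *Let $g_k$ be entire functions such that $\sup_k|g_k|$ is locally bounded. Suppose that $|g_k|\le C\theta^k$ on a real interval $[-\delta,\delta]$, where $0<\theta<1$. Then, for every $\theta_1>\theta$, $g_k=O(\theta_1^k)$ uniformly on compact subsets of $\mathbf C$.*

**Proof.** Apply the three circles theorem to $g_k\big(\delta(\zeta+\zeta^{-1})/2\big)$ on $1\le|\zeta|\le R$. It gives the bound $(C\theta^k)^{1-\varepsilon}M_R^\varepsilon$, where $\varepsilon=\log|\zeta|/\log R$ and $M_R$ does not depend on $k$. On a given bounded set, $\varepsilon$ is uniformly small if $R$ is large. □

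The following lemma is an instance of the principle that real analytic sets are cycles modulo 2 (see Sullivan, 1971). We give a direct proof.

**3.4. Lemma.** *Let $G$ be real analytic on a connected open set $\Omega\subset\mathbf R^2$, and let $J$ be an open interval. Assume that the solutions $y\in J$ of the equations $H_j(w,y)=s$ stay in a compact subset of $J$ when $(w,s)$ stays in a compact subset of $\Omega$. Let $N_J(w,s)$ be the number of $(y_1,\dots,y_r)\in J^r$ such that*
$$H_j(w,y_j)=s\quad(1\le j\le r),\qquad\sum_ja_jy_j=G(w,s). \tag{3.5}$$
*Then the parity of $N_J$ is a.e. constant on $\Omega$.*

**Proof.** It suffices to work near a point $(w_0,s_0)\in\Omega$. For each $j$, the equation $H_j(w_0,y)=s_0$ has finitely many solutions in $J$. Center at them small disjoint closed discs that contain no other complex solution and meet $\mathbf R$ inside $J$. By Rouché's theorem, the number of solutions in these discs, with multiplicity, is constant for $(w,s)$ in a small complex bidisc $B$ about $(w_0,s_0)$. For real $(w,s)\in B$, they include all the solutions in $J$, by the compactness assumption.

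Form the monic polynomial
$$\Pi(\xi)=\prod\Big(\xi-\sum_ja_jy_j+G(w,s)\Big),$$
where the product runs over all $r$–tuples of these solutions, with multiplicity. Its coefficients are polynomials in $G$ and in the power sums of the solutions of each equation. The power sums are contour integrals, so the coefficients are holomorphic on $B$. Hence the multiplicity of $\xi=0$ as a root of $\Pi$ equals a fixed integer $m\ge0$ at almost every real point of $B$.

At real points, the nonreal tuples contributing to this multiplicity occur in conjugate pairs. At almost every real point all real solutions are simple, since each $H_j(w,\cdot)$ has countably many critical values. Therefore $N_J\equiv m \pmod 2$ a.e. near $(w_0,s_0)$. □

**3.5. Proposition.** *Suppose that*
$$p<\rho:=\min_j\ \inf_{t\ge0}\mathbf Ee^{tX^{(j)}} \tag{3.6}$$
*and that $\liminf_n\|\Delta_n\|^{1/n}=0$. Then $\int x^k\,\Delta_n(dx)=O(\theta^n)$ along the full sequence, for every $k\ge1$ and every $\theta\in(p,1)$.*

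**Proof.** *Step 1: all the measures $\Delta_n$ are carried by $[-1,1]$.* By (3.2), there is an infinite set $A$ such that
$$|F_n(w)|^{1/n}\to0\quad\text{along }A,\text{ for every real }w. \tag{3.7}$$
Lemma 3.1 gives $D(w,s)=0$ for $s>1$. By (3.4), $|F_n(w)|\le anK(|w|)$ for all $n$ and all real $w$. Lemma 3.2, with $\sigma=1$, proves the claim. Consequently,
$$|F_n(w)|\le aK(|w|),\qquad n\ge1,\ w\in\mathbf C. \tag{3.8}$$

*Step 2: $D$ is real analytic on $\mathbf R\times(p,1)$.* The argument is of Hartogs type. Fix $s_0\in(p,1)$. Each $H_j(0,\cdot)$ has a strictly negative derivative. By (3.3) and the implicit function theorem, there is a small $\delta>0$ such that, for real $|w|\le\delta$ and $|s-s_0|\le\delta$, the equation $H_j(w,y)=s$ has exactly one real solution $y_j(w,s)$. We may also assume that $y_j$ extends holomorphically to a neighborhood of the corresponding closed complex bidisc. For these real $(w,s)$,
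$$D(w,s)=\sum_ja_j\big[y_j(w,s)-y_j(0,s)\big]. \tag{3.9}$$

Put $z_0=s_0+2i$ and
$$g_k(w)=\sum_{m\ge0}\binom{m+k}{k}z_0^{-m-k-1}\,\frac{F_{m+1}(w)}{m+1}.$$
By (3.8), $g_k$ is entire and $|g_k(w)|\le aK(|w|)(|z_0|-1)^{-k-1}\le aK(|w|)$. For real $w$, (3.4) gives
$$g_k(w)=\int_0^1D(w,s)(z_0-s)^{-k-1}ds .$$
When $w\in[-\delta,\delta]$, (3.9) allows us to replace the segment $[s_0-\delta,s_0+\delta]$ by the lower semicircle with the same endpoints. The new path stays at distance at least $R=(4+\delta^2)^{1/2}$ from $z_0$. Thus $|g_k|\le CR^{-k}$ on $[-\delta,\delta]$.

By Lemma 3.3, $\Psi(w,z)=\sum_{k\ge0}g_k(w)(z_0-z)^k$ is holomorphic on $\mathbf C\times\{|z-z_0|<R\}$. For real $w$, it equals $\int_0^1D(w,s)(z-s)^{-1}ds$ near $z_0$, and hence on the part of this disc that lies in the upper half plane. Stieltjes inversion gives
$$D(w,s)=-\pi^{-1}\operatorname{Im}\Psi(w,s),\qquad w\in\mathbf R,\quad|s-s_0|<\delta ,$$
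which proves the claim.

*Step 3: the function*
$$G(w,s)=D(w,s)+\sum_ja_jy_j(0,s)$$
*is tame at $s=1$ for every sufficiently large $w$.* By Step 2, $G$ is real analytic on $\mathbf R\times(p,1)$. By (3.3), Lemma 3.4 applies on this set with $J=\mathbf R$. Formula (3.9) shows that $N_{\mathbf R}=1$ near each point $(0,s)$. So $N_{\mathbf R}$ is odd almost everywhere.

Fix $s_1\in(p,\rho)$. We claim that there is $w_0$ such that, for $w>w_0$ and all $j$,
$$H_j(w,0)>1,\qquad H_j(w,y)>s_1\quad\text{for all }y\le0. \tag{3.10}$$
Condition (3.6) implies $\Pr\{X^{(j)}>0\}>0$, so $H_j(w,0)\to\infty$ as $w\to\infty$. If the second assertion failed, there would be an index $j$ and sequences $w_m\to\infty$, $v_m\le0$ with $H_j(w_m,v_m)\le s_1$ and $2w_me^{v_m}\to t\in[0,\infty]$. If $t=\infty$, Fatou's lemma gives $H_j(w_m,v_m)\to\infty$. If $t<\infty$, then $e^{v_m}\to0$, and Fatou's lemma gives $\mathbf Ee^{tX^{(j)}}\le s_1<\rho$. Both are impossible, so (3.10) holds.

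By the first part of (3.10), Lemma 3.4 also applies on $\Omega=(w_0,\infty)\times(p,1)$ with $J=(0,\infty)$. By the second part, $N_J=N_{\mathbf R}$ at the points of $\Omega$ with $s<s_1$. Hence $N_J$ is odd a.e. on all of $\Omega$. Passing to limits by compactness, we see that (3.5) has a solution with all $y_j>0$ at *every* point of $\Omega$.

Fix $w>w_0$. By (3.3), the positive solutions of $H_j(w,y)=s$ stay bounded as $s\uparrow1$. By (T3), for each $s$ near 1, $G(w,s)$ is therefore the value at $s$ of one of finitely many functions tame at 1. By (T1), any two of these either coincide or never meet near 1. Since $G(w,\cdot)$ is continuous, it coincides with one of them near 1.

*Step 4: conclusion.* For $w,w'>w_0$, the function
$$D(w,\cdot)-D(w',\cdot)=G(w,\cdot)-G(w',\cdot)$$
is tame at 1. By (3.4), (3.7) and (T2), it vanishes near 1, and by Step 2 it vanishes on $(p,1)$. Thus $\partial D/\partial w=0$ on $\Omega$ and, by analyticity, on $\mathbf R\times(p,1)$. Since $D(0,\cdot)=0$, we get $D=0$ there.

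Now (3.4) gives $|F_n(w)|\le anp^{n-1}K(1)$ for $w\in[-1,1]$ and $n\ge2$. By (3.8) and Lemma 3.3, $F_n=O(\theta^n)$ on the unit disc for every $\theta\in(p,1)$. Cauchy's estimates give the same bound for each Taylor coefficient of $F_n$. By (3.1), these coefficients are fixed nonzero multiples of the moments of $\Delta_n$. □

**4. The Student t–statistic and the law of the population.** It remains to verify (3.6), which we shall deduce from the closeness of the statistics. Call $X$ *two–sided* if it takes both signs with positive probability, and put $\rho(X)=\inf_{t\in\mathbf R}\mathbf Ee^{tX}$.

**4.1. Lemma.** i) *If $Y$ is two–sided, there is $\sigma>\Pr\{Y=0\}$ such that $\liminf_n\sigma^{-n}\Pr\{|U_n(Y)|\in J\}>0$ for every nonempty open interval $J\subset(0,\infty)$.*

ii) *If $\sigma>\rho(X)$, there are $\varepsilon>0$ and $\tau<\sigma$ such that $\Pr\{|U_n(X)|\le\varepsilon\}\le\tau^n$ for all $n$.*

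*In particular, $\Pr\{X=0\}<\rho(X)$ for every two–sided $X$.*

**Proof.** i) Restrict $\mathcal L(Y)$ to an interval $[-L,L]$ in which it charges both open half lines. Multiply its part on one of them by a constant in $(0,1]$, so that the resulting measure has mean zero. This measure is $\sigma\nu$, where $\sigma>\Pr\{Y=0\}$ and $\nu$ is a centered, nondegenerate law with compact support. Now use $\mathcal L(Y)^{\otimes n}\ge\sigma^n\nu^{\otimes n}$ and the asymptotic normality of $U_n$ under $\nu$.

ii) Replacing $X$ by $-X$ if necessary, take $t\ge0$ with $\mathbf Ee^{tX}<\sigma$. If $|U_n|\le\varepsilon\le1$, then $\sum_{i\le n}(X_i+\varepsilon|X_i|)\ge0$. Hence
$$\Pr\{|U_n|\le\varepsilon\}\le\Big(\mathbf E\exp\frac{t(X+\varepsilon|X|)}{1+\varepsilon}\Big)^n .$$
The integrand is at most $\max(1,e^{tX})$, so the expectation tends to $\mathbf Ee^{tX}$ as $\varepsilon\to0$.

The last assertion follows by applying i) and ii) to the same variable. □

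We can now prove the main theorem, in a form that allows a small error. Let
$$d(\xi,\eta)=\int_{\mathbf R}|\Pr\{\xi\le x\}-\Pr\{\eta\le x\}|\,dx .$$
Then $|\mathbf Ef(\xi)-\mathbf Ef(\eta)|\le d(\xi,\eta)$ for bounded $\xi,\eta$ and every 1–Lipschitz $f$.

**4.2. Theorem.** i) *If $\liminf_nd\big(|U_n(X)|,|U_n(Y)|\big)^{1/n}=0$, then $Y=_dcX$ for some $c\ne0$.*

ii) *If $\liminf_nd\big(U_n(X),U_n(Y)\big)^{1/n}=0$, then $Y=_dcX$ for some $c>0$.*

**Proof.** i) Write $d_n$ for the distance in the hypothesis. If neither variable is two–sided, we may change signs so that $X,Y\ge0$. Proposition 3.5 then applies to $(X,Y)$ with coefficients $(1,-1)$, since $\rho=1$ and $\|\Delta_n\|=d_n$. Theorem 2.3 gives the conclusion.

Suppose now that one of the variables, say $Y$, is two–sided, and take $\sigma$ from Lemma 4.1 i). Let $f_\varepsilon(x)=\max\{0,\min(x,\varepsilon-x)\}$. For each $\varepsilon>0$ there is $C_\varepsilon>0$ such that
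$$\mathbf Ef_\varepsilon(|U_n(Y)|)\ge C_\varepsilon\sigma^n\quad\text{for large }n. \tag{4.1}$$
If $X$ were not two–sided, $|U_n(X)|$ would a.s. avoid $(0,1)$. Then (4.1) would give $d_n\ge C_1\sigma^n$, contrary to the hypothesis. So $X$ is two–sided.

If $\rho(X)\le\Pr\{Y=0\}$, then $\sigma>\rho(X)$. Lemma 4.1 ii) and (4.1) would give $d_n\ge C_\varepsilon\sigma^n-\varepsilon\tau^n$ with $\tau<\sigma$, again a contradiction. The roles of $X$ and $Y$ can be exchanged. Using also the last assertion of Lemma 4.1, we obtain
$$\max\big(\Pr\{X=0\},\Pr\{Y=0\}\big)<\min\big(\rho(X),\rho(Y)\big).$$
This is (3.6) for $(X,-X,Y,-Y)$. With coefficients $(1,1,-1,-1)$ we have $\|\Delta_n\|=2d_n$. Proposition 3.5 for $k=2,4$ and Theorem 2.3 complete the proof of i).

ii) Since $d(|\xi|,|\eta|)\le d(\xi,\eta)$, part i) gives $Y=_dcX$. Suppose $c<0$. Then
$$\liminf_nd\big(U_n(X),U_n(-X)\big)^{1/n}=0 .$$
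This distance is at least $2|\mathbf EU_n(X)|$, and $|\mathbf EU_n(X)|\ge\Pr\{X\ne0\}$ unless $X$ is two–sided. So $X$ is two–sided, and Proposition 3.5 applies to $(X,-X)$ with coefficients $(1,-1)$. It gives $\mathbf EU_n(X)=O(\theta^n)$ for some $\theta<1$. By (2.2) and Lemma 2.2, $c_1$ vanishes near $0$, hence everywhere. Thus $X$ is symmetric, and $Y=_d|c|X$. □

Taking for $Y$ a standard normal variable, or $-X$, we obtain two characterizations.

**4.3. Corollary.** i) *If $T_n^2$ has the $F_{1,n-1}$ distribution for infinitely many $n$, then $X$ is normal with mean zero.*

ii) *If $T_n$ is symmetric for infinitely many $n$, then $X$ is symmetric.*

Under a weak integrability condition, the central part of the distribution of $T_n$ can be disregarded altogether.

**4.4. Theorem.** *Suppose that $\mathbf E\big(|X|^\gamma+|X|^{-\gamma};\,X\ne0\big)<\infty$ for some $\gamma>0$, and likewise for $Y$. Let $A$ be infinite and $0\le x_n=o(\sqrt n)$. If*
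$$\Pr\{|T_n(X)|>x\}=\Pr\{|T_n(Y)|>x\}\quad\text{for all }x\ge x_n,\ n\in A,$$
*then $Y=_dcX$ for some $c\ne0$.*

**Proof.** Use the notation of Section 3 for $(X,-X,Y,-Y)$, with coefficients $(1,1,-1,-1)$. For $n\in A$, the hypothesis and (1.2) show that $\Delta_n$ is carried by $[-\sqrt2x_n,\sqrt2x_n]$. So $|F_n(w)|\le4K(\sqrt2|w|x_n)\le e^{o(n)}$ along $A$. By Lemma 3.1, $D(w,s)=0$ for $s>1$.

We may assume $\gamma\le1$. For real $w$ and $x\ne0$,
$$|e^{2wx}-1|e^{-x^2}\le2|wx|e^{2w^2-x^2/2}\le2e^{3w^2}\min\big(|x|^\gamma,|x|^{-\gamma}\big).$$
Thus $|H_j(w,y)-H_j(0,y)|\le Ce^{3w^2-\gamma|y|}$, and
$$\int_0^1|D(w,s)|\,ds\le4\int_{\mathbf R}\min\big(1,Ce^{3w^2-\gamma|y|}\big)\,dy=O(1+w^2).$$
By (3.4) and Lemma 3.2 with $\sigma=0$, every $\Delta_n$ is carried by $\{0\}$. So the even moments of $U_n(X)$ and $U_n(Y)$ agree for all $n$, and Theorem 2.3 applies. □

Two examples mark the limits of these results.

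**4.5. Example.** *Finitely many sample sizes do not suffice.* We adapt a known construction from the theory of higher order autocorrelations; see Jaming and Kolountzakis (2003). Fix $N\ge2$ and put $L=N+1$. The density $g(y)=(1-\cos y)/(\pi y^2)$ has characteristic function $(1-|\xi|)_+$. Hence
$$f_\omega(y)=g(y)\big(1+\cos(Ly+\omega)\big)$$
is a probability density for every $\omega$. Let $X>0$ be such that $\log X$ has density $f_\omega$. Then $T_n(X)$ is a function of the differences $\log X_i-\log X_1$, whose joint density is
$$\int_{\mathbf R}\prod_{i=1}^nf_\omega(y+z_i)\,dy,\qquad z_1=0 .$$
On expanding the cosines, $\omega$ appears only in terms proportional to
$$e^{im\omega}\int e^{imLy}\prod_{i=1}^n g(y+z_i)\,dy,\qquad m\in\mathbf Z\setminus\{0\}.$$
These vanish for $n\le N$, because the Fourier transform of the product is supported in $[-n,n]$. So $\omega=0$ and $\omega=\pi$ give the same law of $T_n$ for all $n\le N$.

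However, $f_\pi$ is not a translate of $f_0$. The two densities differ, while both characteristic functions equal $1-|\xi|$ on $(-1,1)$, which rules out a nonzero shift. The two populations are therefore not multiples of each other in law.

**4.6. Example.** *The theorem fails for Hotelling's statistic in $\mathbf R^2$.* Let $X$ take the values $(1,0)$, $(0,1)$, $(1,-1)$ with probabilities $1/2$, $1/3$, $1/6$. Obtain $Y$ by replacing the third value by $(-1,1)$. A linear map carrying $\mathcal L(X)$ to $\mathcal L(Y)$ would have to fix $(1,0)$ and $(0,1)$, so there is none.

The sample covariance matrix is nonsingular exactly when all three values occur. In that case, Hotelling's statistic is $(n-1)Q/(n-Q)$, where
$$Q=n-\min_{b\in\mathbf R^2}\sum_{i=1}^n\big(1-\langle b,X_i\rangle\big)^2 .$$
The substitution $b\mapsto(2,2)-b$ shows that $Q$ is the same for corresponding samples from $X$ and $Y$. If the statistic is given a fixed value on singular samples, it thus has the same law under both populations for every $n$.

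Theorem 4.2 and Example 4.5 together answer the question in the title.

**4.7. Theorem.** *For a set $A\subset\{2,3,\dots\}$, the following are equivalent.*

a) *$A$ is infinite.*

b) *For all real $X,Y$ that are not a.s. zero, if $T_n(X)=_dT_n(Y)$ for every $n\in A$, then $Y=_dcX$ for some $c>0$.*

c) *For all real $X,Y$ that are not a.s. zero, if $|T_n(X)|=_d|T_n(Y)|$ for every $n\in A$, then $Y=_dcX$ for some $c\ne0$.*
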